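# Mixtures of stochastic differential equations with random effects: a short proof of consistency by rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ independent diffusions, observed on a fixed time interval, whose drift contains a random effect drawn from a Gaussian mixture. Delattre, Genon-Catalot and Samson showed that the likelihood equation has a consistent root when the Fisher information is invertible. We give an elementary proof of their theorem. If the parameter is rounded upwards to a grid of mesh $1/N$, the likelihood loses at most a constant factor, whatever the data. Markov's inequality at the grid points then gives the result. The proof needs no moment estimate for the diffusion, no second or third derivative and no law of large numbers. It also yields a finite-sample bound and almost sure convergence at rate $\sqrt{\log N/N}$.

**Key Words:** consistency; Gaussian mixture; Hellinger affinity; maximum likelihood; random effects; stochastic differential equations

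## 1 Introduction

A population of curves that splits into groups can be modelled by giving each individual a stochastic differential equation (SDE) with its own random drift coefficient. The groups are then the components of a mixture distribution for that coefficient, and clustering starts with the estimation of this mixture. Delattre *et al.* (2016) proposed the model

$$dX_i(t)=\big(\phi_i\,b(X_i(t))+a(X_i(t))\big)dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x,\qquad i=1,\dots,N. \tag{1}$$

The paths are observed on $[0,T]$, and $a,b,\sigma,x$ are known. The $W_i$ are independent Wiener processes. The unobserved $\phi_i$ are i.i.d., independent of the $W_i$, and follow a mixture of $M$ Gaussian laws. Theorem 1 of that paper states that, for scalar $\phi_i$, known $M$ and invertible Fisher information, the likelihood equation has a weakly consistent root.

We know of two proofs of consistency for this model. The original one follows the method of Cramér (1946). It imports an exponential moment lemma and several moment identities from Delattre *et al.* (2013), derives the information identities, and bounds all third derivatives of the log-likelihood by integrable variables. The classical argument by Taylor expansion and the law of large numbers is then invoked.

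The second proof is due to Maitra and Bhattacharya (2016), who treat strong consistency, up to label switching, on a compact parameter set. They construct an integrable envelope for the log-likelihood ratio, using the same moment lemma and a further computation from Delattre *et al.* (2013). They then quote a theorem of the type of Wald (1949), which contains a covering argument and the strong law. For related models, Große Ruse *et al.* (2017) use the general theory of Ibragimov and Has'minskii (1981); see Delattre (2021) for a survey.

In both proofs, the work lies in controlling a random function uniformly in the parameter. Our aim is to replace that step by a deterministic inequality. A Gaussian density is everywhere bounded by $1+O(1/N)$ times another one whose variance is larger by about $1/N$ and whose mean differs by $O(1/N)$. We apply this to the density of the *random effect*. The likelihood of a path is the integral of that density against a positive kernel, so it inherits the inequality, and nothing has to be estimated about the diffusion. Only polynomially many parameter values remain to be examined, and Markov's inequality handles each of them.

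The tools have precedents. Upper bounds by Gaussian densities with inflated variance appear in the bracketing entropy computations of Genovese and Wasserman (2000) and Maugis and Michel (2011). Summing Hellinger affinities over a discrete parameter set is a classical device; see Barron and Cover (1991) and Brinda and Klusowski (2018), and Wong and Shen (1995) for likelihood bounds based on brackets. Pham *et al.* (2026, Lemmas B.1 and B.2) combine a finite family of upper bounds for the likelihood with a Hellinger tail bound in Gaussian hidden Markov models, a scheme close to ours. Quadratic lower bounds for the squared Hellinger distance are standard (Ibragimov and Has'minskii, 1981), and we obtain ours with the limiting-direction argument of Rothenberg (1971). Our contribution is to show that, once the rounding is done on the law of the random effect, the most elementary forms of these ideas give the whole theorem.

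Section 2 sets out the assumptions and the likelihood. Section 3 states two propositions and the theorem. Section 4 contains remarks and two variants. The proofs are in the Appendix.

## 2 Model, assumptions and notation

We keep the setting of Theorem 1 of Delattre *et al.* (2016). The random effects are real, with density

$$g(\varphi,\theta)=\sum_{\ell=1}^M\frac{\pi_\ell}{\omega_\ell\sqrt{2\pi}}\exp\Big(-\frac{(\varphi-\mu_\ell)^2}{2\omega_\ell^2}\Big),\qquad \pi_M=1-\sum_{\ell<M}\pi_\ell .$$

The parameter

$$\theta=(\pi_1,\dots,\pi_{M-1},\mu_1,\dots,\mu_M,\omega_1^2,\dots,\omega_M^2)$$

has $p=3M-1$ coordinates. It ranges over the open set $\Theta\subset\mathbb R^p$ on which all $M$ weights and variances are positive and the pairs $(\mu_\ell,\omega_\ell^2)$ are distinct. The true value is $\theta_0\in\Theta$. We write $|\cdot|$ for the maximum norm and $K_r=\{\theta\in\mathbb R^p:|\theta-\theta_0|\le r\}$.

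**(H1)** The functions $a$ and $b$ are Lipschitz, and $\sigma$ is Hölder with exponent in $[1/2,1]$.

Under (H1), equation (1) with $\phi_i$ fixed at a value $\varphi$ has a unique strong solution. Let $Q_\varphi$ be its law on $C([0,T])$, and let $X$ be the canonical process.

**(H2)** For every $\varphi\in\mathbb R$, the integral $\int_0^T\frac{a^2+b^2}{\sigma^2}(X(t))\,dt$ is finite $Q_\varphi$-almost surely.

The likelihood is defined through Girsanov's formula (Liptser and Shiryaev, 2001, Theorem 7.19). Under (H1)–(H2), it gives $dQ_\varphi/dQ_0=\exp(\varphi U-\varphi^2V/2)$, where

$$U=\int_0^T\frac{b}{\sigma^2}(X(t))\,\big(dX(t)-a(X(t))dt\big),\qquad V=\int_0^T\frac{b^2}{\sigma^2}(X(t))\,dt .$$

We fix versions such that $U\in\mathbb R$ and $0\le V<\infty$ for every path. The law $\mathbb Q_\theta$ of $X_i$ then has the following density with respect to $Q_0$:

$$\Lambda(X,\theta)=\int_{\mathbb R}g(\varphi,\theta)\,e^{\varphi U-\varphi^2V/2}\,d\varphi
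=\sum_{\ell=1}^M\frac{\pi_\ell}{\sqrt{1+\omega_\ell^2V}}\exp\Big(\frac{\omega_\ell^2U^2+2\mu_\ell U-\mu_\ell^2V}{2(1+\omega_\ell^2V)}\Big). \tag{2}$$

The last expression comes from completing the square. We use it only to see that $\theta\mapsto\Lambda(X,\theta)$ is positive and differentiable for every path. The likelihood of the sample is

$$L_N(\theta)=\prod_{i=1}^N\Lambda(X_i,\theta).$$

The symbols $\mathbb P$ and $\mathbb E$ refer to the true value $\theta_0$, and a prime denotes transposition. The score and the Fisher information are

$$s=\nabla_\theta\log\Lambda(X,\theta)\big|_{\theta=\theta_0},\qquad I(\theta_0)=\mathbb E(ss').$$

If $I(\theta_0)$ is invertible, it is positive definite, so that

$$\mathbb E\big[(h's)^2\big]>0\qquad\text{for all }h\in\mathbb R^p\setminus\{0\}. \tag{3}$$

No other property of $I(\theta_0)$ is used.

## 3 Consistency of the maximum likelihood estimator

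We first compare a single value $\theta$ with $\theta_0$, by means of the Hellinger affinity

$$\rho(\theta)=\mathbb E f_\theta(X),\qquad\text{where}\quad f_\theta(X)=\sqrt{\Lambda(X,\theta)/\Lambda(X,\theta_0)} .$$

**Proposition 1.** *Suppose that (H1)–(H2) hold and $I(\theta_0)$ is invertible. There are $c>0$ and $r\in(0,1/3]$ such that $K_{2r}\subset\Theta$ and*

$$\rho(\theta)\le 1-c\,|\theta-\theta_0|^2\qquad\text{for all }\theta\in K_{2r}.$$

Next we reduce the parameter set to a grid. Given $N$, define the rounded parameter $\theta^*$ by $\theta_k^*=(\lfloor N\theta_k\rfloor+2)/N$. Then

$$\frac1N<\theta_k^*-\theta_k\le\frac2N,\qquad k=1,\dots,p. \tag{4}$$

In particular, every variance grows by at least $1/N$. This compensates for the displacement of the means.

**Proposition 2.** *Let $r>0$ be such that $K_{2r}\subset\Theta$. There is a constant $C$ such that, for all $N\ge2/r$, all $\theta\in K_r$ and all paths $X_1,\dots,X_N$, we have $\theta^*\in K_{2r}$ and*

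$$L_N(\theta)\le C\,L_N(\theta^*).$$

With $r$ as in Proposition 1, let $\hat\theta_N$ be any measurable maximizer of $L_N$ over $K_r$. One exists, because a function that is measurable in the data and continuous in a parameter ranging over a compact subset of $\mathbb R^p$ has a measurable maximizer (Jennrich, 1969, Lemma 2).

**Theorem 1.** *Suppose that (H1)–(H2) hold and $I(\theta_0)$ is invertible. Then $\hat\theta_N$ solves $\partial L_N(\theta)/\partial\theta=0$ with probability tending to $1$, and $\hat\theta_N\to\theta_0$ in probability.*

*More precisely, for all $N\ge2/r$ and $\varepsilon>0$,*

$$\mathbb P\Big(|\hat\theta_N-\theta_0|\ge\varepsilon+\frac2N\Big)\le\sqrt C\,N^p\,e^{-cN\varepsilon^2}. \tag{5}$$

*Almost surely, $|\hat\theta_N-\theta_0|=O(\sqrt{\log N/N})$ and $\hat\theta_N$ solves the likelihood equation for all large $N$.*

The first paragraph is Theorem 1 of Delattre *et al.* (2016), under the same hypotheses. As in their proof, the root is sought in a neighbourhood of $\theta_0$. Some such localization is unavoidable when $M\ge2$, since relabelling the components changes $\theta_0$ without changing the law of the data.

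## 4 Concluding remarks

The proof uses only two facts about the SDE. First, $\Lambda(\cdot,\theta)$ is a probability density obtained by integrating $g(\cdot,\theta)$ against a positive kernel that does not depend on $\theta$. Second, it is differentiable in $\theta$. Nothing is required of the joint law of $(U,V)$, and $V$ may vanish with positive probability.

Two variants follow with small changes, given in Section 5.4.

- **(a)** Theorem 1 holds for random effects in $\mathbb R^d$ with positive definite covariance matrices, with $2/N$ and $2/r$ replaced by $(d+1)/N$ and $(d+1)/r$.
- **(b)** Let $K\subset\Theta$ be a compact set in which $\theta_0$ is the only point with law $\mathbb Q_{\theta_0}$. Under the hypotheses of Theorem 1, the almost sure rate also holds for a maximizer of $L_N$ over $K$.

The logarithm in the rate comes from counting grid points. We have not tried to remove it, and we do not address asymptotic normality, for which see Maitra and Bhattacharya (2016).

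## 5 Appendix

### 5.1 Proof of Proposition 1

Since $\mathbb E f_\theta^2=\int\Lambda(X,\theta)\,dQ_0=1$, we have

$$\mathbb E\big[(f_\theta-1)^2\big]=2\big(1-\rho(\theta)\big).$$

Suppose the statement is false, and take $c=r=1/n$ with $n$ large enough that $K_{2/n}\subset\Theta$. We obtain points $\theta^{(n)}=\theta_0+\delta_nh_n$, with $0<\delta_n\le2/n$ and $|h_n|=1$, such that

$$\mathbb E\Big[\Big(\frac{f_{\theta^{(n)}}-1}{\delta_n}\Big)^2\Big]\le\frac2n . \tag{6}$$

Along a subsequence, $h_n\to h$ with $|h|=1$. For every path, $\theta\mapsto f_\theta$ is differentiable at $\theta_0$, with value $1$ and gradient $s/2$. Hence $(f_{\theta^{(n)}}-1)/\delta_n\to h's/2$ pointwise. By (6) and Fatou's lemma, $\mathbb E[(h's)^2]=0$, which contradicts (3). □

### 5.2 Proof of Proposition 2

By (4), $|\theta^*-\theta|\le2/N\le r$, so $\theta^*\in K_{2r}$. Denote its weights, means and variances by $\pi_\ell^*,\mu_\ell^*,\omega_\ell^{*2}$, where $\pi_M^*=1-\sum_{\ell<M}\pi^*_\ell$.

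For $u,v>0$, the Cauchy–Schwarz inequality gives $(y+z)^2/(u+v)\le y^2/u+z^2/v$. Together with (4), this yields, for every $\varphi\in\mathbb R$,

$$\frac{(\varphi-\mu_\ell^*)^2}{\omega_\ell^{*2}}
\le\frac{(\varphi-\mu_\ell)^2}{\omega_\ell^2}+\frac{(\mu_\ell-\mu_\ell^*)^2}{\omega_\ell^{*2}-\omega_\ell^2}
\le\frac{(\varphi-\mu_\ell)^2}{\omega_\ell^2}+\frac4N . \tag{7}$$

The $M$ functions $\theta\mapsto\log(\pi_\ell/\omega_\ell)$ are $C^1$ on $\Theta$, so they have a common Lipschitz constant $A$ on the cube $K_{2r}$. Thus $\pi_\ell/\omega_\ell\le e^{2A/N}\pi_\ell^*/\omega_\ell^*$. Combining this with (7) and summing over $\ell$, we get

$$g(\varphi,\theta)\le e^{(2A+2)/N}\,g(\varphi,\theta^*)\qquad\text{for all }\varphi\in\mathbb R .$$

By the integral in (2), $\Lambda(X,\theta)\le e^{(2A+2)/N}\Lambda(X,\theta^*)$ for every path. Multiplying over the $N$ paths gives the claim with $C=e^{2A+2}$. □

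### 5.3 Proof of Theorem 1

Let $N\ge2/r$. As $\theta$ ranges over $K_r$, each coordinate of $\theta^*$ takes at most $2rN+2\le3rN\le N$ values. So the deterministic set $G_N=\{\theta^*:\theta\in K_r\}\subset K_{2r}$ has at most $N^p$ points.

Fix $\eta\in G_N$. If $\hat\theta_N^*=\eta$, then by Proposition 2,

$$L_N(\theta_0)\le L_N(\hat\theta_N)\le C\,L_N(\eta),\qquad\text{so that}\qquad\prod_{i=1}^Nf_\eta(X_i)\ge C^{-1/2}.$$

Markov's inequality, the independence of the paths and Proposition 1 therefore give

$$\mathbb P(\hat\theta_N^*=\eta)\le\sqrt C\,\rho(\eta)^N\le\sqrt C\,e^{-cN|\eta-\theta_0|^2}.$$

If $|\hat\theta_N-\theta_0|\ge\varepsilon+2/N$, then $|\hat\theta_N^*-\theta_0|\ge\varepsilon$ by (4). Summing over the points $\eta\in G_N$ with $|\eta-\theta_0|\ge\varepsilon$ proves (5).

Now choose $\varepsilon^2=(p+2)\log N/(cN)$. The right side of (5) becomes $\sqrt C/N^2$, and the Borel–Cantelli lemma gives $|\hat\theta_N-\theta_0|=O(\sqrt{\log N/N})$ almost surely. Hence, almost surely, $\hat\theta_N$ is an interior point of $K_r$ for all large $N$. The gradient of $L_N$ vanishes at an interior maximizer. The two assertions in probability follow from these almost sure ones. □

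### 5.4 Proof of the variants in Section 4

This subsection is not needed for Theorem 1.

**(a)** The drift is now $\phi_i'b+a$, with $b$ valued in $\mathbb R^d$ and $b'b$ in place of $b^2$ in (H2). The kernel in (2) is $\exp(\varphi'U-\varphi'V\varphi/2)$, where $V$ is a positive semidefinite matrix. Its integral against $\mathcal N_d(\mu,\Omega)$ equals

$$\det(I_d+\Omega V)^{-1/2}\exp\Big(\mu'U-\tfrac12\mu'V\mu+\tfrac12(U-V\mu)'(\Omega^{-1}+V)^{-1}(U-V\mu)\Big).$$

This is positive and differentiable in $(\mu,\Omega)$, so Section 5.1 is unchanged.

Take the upper triangular entries of each covariance matrix $\Omega_\ell$ as coordinates. Define $\theta^*$ by rounding all coordinates down to $N^{-1}\mathbb Z$ and then adding $(d+1)/N$ to the diagonal entries of each $\Omega_\ell$. Then $|\theta^*-\theta|\le(d+1)/N$. Rounding down changes $\Omega_\ell$ by at most $d/N$ in operator norm, so all eigenvalues of $D_\ell=\Omega_\ell^*-\Omega_\ell$ are at least $1/N$.

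For positive definite $B$ we have $y'B^{-1}y=\sup_w(2w'y-w'Bw)$. It follows that

$$(y+z)'(\Omega_\ell+D_\ell)^{-1}(y+z)\le y'\Omega_\ell^{-1}y+z'D_\ell^{-1}z .$$

With $y=\varphi-\mu_\ell$ and $z=\mu_\ell-\mu_\ell^*$, the last term is at most $d/N$. This replaces (7). Sections 5.2 and 5.3 then apply with $\sqrt{\det\Omega_\ell}$ in place of $\omega_\ell$ and $C=e^{(d+1)A+d/2}$.

**(b)** Replace $K_r$ by $K$, and $K_{2r}$ by the closed $r$-neighbourhood of $K$, which lies in $\Theta$ for small $r$. If Proposition 1 failed, (6) would hold for points $\theta^{(n)}$ within $1/n$ of $K$. A subsequence converges to some $\theta\in K$. As $\delta_n$ is bounded, Fatou's lemma gives $f_\theta=1$ almost surely. Thus $\mathbb Q_\theta=\mathbb Q_{\theta_0}$, so $\theta=\theta_0$ and $\delta_n\to0$, and Section 5.1 gives the contradiction.

The weights and variances are bounded away from $0$ on the neighbourhood, so the functions $\log(\pi_\ell/\omega_\ell)$ are Lipschitz there and Section 5.2 applies. Finally, $G_N$ has $O(N^p)$ points, which changes only the constant in (5). □
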